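\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Characterisation of generalised Weibull tails\\ from the tails of averages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Generalised Pareto tail limit expresses stability under maxima. This article asks which stability property is expressed by the Generalised Weibull (GW) and log-GW tail limits, which were proposed for estimating quantiles far beyond the range of the data. The answer is stability under averaging. A GW limit holds if and only if $\log P(Y>x)/\log P(X_1>x)$ converges to a number strictly between $1$ and $2$ for just two averages $Y$ of independent observations, $(2X_1+X_2)/3$ and $(3X_1+X_2)/4$. Geometric means characterise the log-GW limit in the same way. It is then determined exactly when averaging with weights $\psi_1,\dots,\psi_m$ can create a log-GW limit which the individual observations lack. For a GW index $\beta$, this is possible if and only if either $\beta<1$ and $\sum_j\psi_j^s$ has a zero with real part $1/(1-\beta)$, or $\beta=1$ and the largest weight is repeated. Outside the exceptional cases, very high quantiles of the individual observations can be estimated consistently from a sample of averages.
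\end{abstract}

\begin{quote}
\textbf{Mathematics Subject Classification (2020)}: 60G70, 62G32, 62E10, 26A12, 40E05
\end{quote}

\section{Introduction}

Estimating a quantile exceeded with probability $n^{-\tau}$, $\tau>1$, from $n$ observations requires a regularity assumption which reaches far into the tail. Let $X_1,X_2,\dots$ be independent with distribution function $F$. Let $H:=-\log(1-F)$, and let $q$ be the left-continuous inverse of $H$ on $(0,\infty)$, so
\begin{equation}\label{galois}
q(y)\le x\iff y\le H(x).
\end{equation}
For a nondecreasing function $f$ and a positive function $g$, we will write $f\in ERV_{\{\theta\}}(g)$ if
\begin{equation}\label{erv}
\lim_{y\to\infty}\frac{f(y\lambda)-f(y)}{g(y)}=h_\theta(\lambda):=\int_1^\lambda t^{\theta-1}dt\qquad\forall\lambda>0,
\end{equation}
omitting $g$ or $\theta$ if they need not be specified. The convergence is then locally uniform, and $g$ is regularly varying with index $\theta$ (Bingham et al.\ (1987), Chapter~3). De Valk (2016a) proposed the \emph{Generalised Weibull} (GW) tail limit $q\in ERV$ and the more general \emph{log-GW} tail limit $\log q\in ERV$, and showed that they permit consistent estimation of these quantiles. Further estimators are due to de Valk and Cai (2018) and Albert et al.\ (2020).

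The Generalised Pareto (GP) tail limit is equivalent to a statement about an operation on the observations: their maxima converge after normalisation. No such equivalent appears to be known for the GW and log-GW limits. In this article, one is found by considering averages
\begin{equation}\label{avg}
Y:=\sum_{j=1}^m\psi_jX_j,\qquad m\ge2,\quad\psi_1\ge\dots\ge\psi_m>0,\quad\sum_{j=1}^m\psi_j=1.
\end{equation}
These are also of practical interest, since wind speed, rainfall and losses are usually recorded as averages or totals. Let $F_\psi$, $H_\psi$ and $q_\psi$ be the analogues for $Y$ of $F$, $H$ and $q$. The endpoint $x^*:=q(\infty)$ is shared by $F$ and $F_\psi$, and we will study
\begin{equation}\label{rho}
\rho_\psi(x):=\frac{H_\psi(x)}{H(x)}=\frac{\log P(Y>x)}{\log P(X_1>x)}\qquad\text{as }x\uparrow x^*.
\end{equation}
There are two questions. Does convergence of $\rho_\psi$ force a tail limit? And if an average has a log-GW limit, must $F$ have one, or can the limit be an artefact of averaging?

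The opposite direction, from a regular tail of $X_1$ to the tail of $Y$, has been studied extensively for Weibull-like tails; see \emph{e.g.} Rootz\'en (1987), Balkema et al.\ (1993) and Asmussen et al.\ (2017), who obtain sharp asymptotics under additional assumptions. The closest work on the second question is Jacobsen et al.\ (2009), extended in Damek et al.\ (2014). It shows that for nonnegative summands, regular variation of $1-F_\psi$ with index $-\alpha<0$ always passes to $1-F$ if and only if $\sum_j\psi_j^s$ has no zero with real part $\alpha$. This concerns Pareto-type tails only. The first question asks for a Mercerian theorem in the sense of Bingham et al.\ (1987, Chapter~5), but for a nonlinear operation. It is also a tail version of the characterisation of distributions by linear forms, which goes back to P\'olya (1923); see Ramachandran and Lau (1991).

Throughout, $F$ is taken to have no atom at $x^*$, which is necessary for either tail limit, and to satisfy $x^*>1$. The latter is immaterial in statements about the GW limit, as these are invariant under translation.

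\section{A stability condition}\label{sec:stab}

Consider the condition
\begin{equation}\label{stab}
\lim_{x\uparrow x^*}\rho_\psi(x)=N.
\end{equation}
It says that on a logarithmic scale, $Y$ has the tail of a minimum of $N$ observations. Equivalently, the quantile of $Y$ for the probability $n^{-\tau}$ is approximated, on the same scale, by the quantile of $X_1$ for the probability $n^{-\tau/N}$. If $1<\tau<N$, the former is a high quantile and the latter an intermediate one. For every $F$, the limit points of $\rho_\psi$ lie in $[1,m]$; see (\ref{Sprop}) and Lemma~\ref{lem:S}(a) in Section~\ref{sec:proofs}.

To describe the limits which arise from GW tails, define
\begin{equation}\label{N}
N_\beta:=\begin{cases}
\bigl(\sum_j\psi_j^{\alpha}\bigr)^{1/(1-\alpha)}\text{ with }\alpha=1/(1-\beta)&\text{if }\beta<1,\ \beta\ne0,\\
\exp\bigl(-\sum_j\psi_j\log\psi_j\bigr)&\text{if }\beta=0,\\
\psi_1^{-1/\beta}&\text{if }1\le\beta\le\infty.
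\end{cases}
\end{equation}
For $\beta<1$, $\log N_\beta$ is the R\'enyi entropy of order $1/(1-\beta)$ of the weights. The function $\beta\mapsto N_\beta$ is continuous from $(-\infty,\infty]$ to $[1,m]$. Unless all weights are equal, it decreases strictly from $m$ to $1$, by the inequality between power means.

A log-GW tail resembles a GW tail with an index which may drift or be infinite. If $\log q\in ERV_{\{\theta\}}(g)$, define the \emph{local index}
\begin{equation}\label{b}
b(y):=\min(\theta,0)+g(y),
\end{equation}
and let $B(q)\subset(-\infty,\infty]$ be the set of its limit points as $y\to\infty$. Then $B(q)=\{\theta\}$ if $\theta<0$, $B(q)\subset[0,\infty]$ if $\theta=0$, and $B(q)=\{\infty\}$ if $\theta>0$. By Lemma~1 of de Valk (2016a), for real $\beta$,
\begin{equation}\label{gwB}
q\in ERV_{\{\beta\}}\iff\log q\in ERV\text{ and }B(q)=\{\beta\}.
\end{equation}

\begin{proposition}\label{pro:abel}
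If $\log q\in ERV_{\{\theta\}}(g)$, then $\log q_\psi\in ERV_{\{\theta\}}$, $B(q_\psi)=B(q)$, and
\[
\lim_{x\uparrow x^*}\bigl(\rho_\psi(x)-N_{b(H(x))}\bigr)=0.
\]
In particular, $q\in ERV_{\{\beta\}}$ implies (\ref{stab}) with $N=N_\beta$.
\end{proposition}
\noindent\emph{Proof.} Deferred to Subsection~\ref{sub:abel}.
\medskip

For Weibull tails, this is a routine large deviation calculation. The first main result is its converse, which requires no regularity of $F$ in advance.

\begin{theorem}\label{thm:char}
(a) The following are equivalent:
\begin{enumerate}
\item[(i)] $q\in ERV$;
\item[(ii)] whenever the weights are not all equal, $\rho_\psi$ has a limit in $(1,m)$;
\item[(iii)] for $\psi=(\frac23,\frac13)$ and for $\psi=(\frac34,\frac14)$, $\rho_\psi$ has a limit in $(1,2)$.
\end{enumerate}
(b) Suppose that (\ref{stab}) holds for a single $\psi$, that $1/\psi_1<N<m$, and that the numbers $\log(N\psi_j)$ generate a dense subgroup of $\mathbb R$. Then $q\in ERV_{\{\beta\}}$, with $\beta<1$ the solution of $N_\beta=N$.
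\end{theorem}
\noindent\emph{Proof.} Deferred to Subsection~\ref{sub:char}.
\medskip

For example, $\psi=(\frac23,\frac13)$ gives $N_{1/2}=\frac95$, and $\log\frac65/\log\frac35$ is irrational. Therefore, $x^*=\infty$ and $H$ is regularly varying with index $2$ if and only if
\[
\lim_{x\uparrow x^*}\frac{\log P(2X_1+X_2>3x)}{\log P(X_1>x)}=\frac95.
\]

\begin{remark}\label{rem:sharp}
The limits $1$ and $m$ have to be excluded: they are produced by the Pareto and the uniform distribution, respectively, and neither has a GW limit. Assertion (b) fails whenever the subgroup is not dense. Moreover, a single limit $N\in(1,1/\psi_1)$ never suffices for a GW limit. Counterexamples are given in Subsection~\ref{sub:rem}.
\end{remark}

Applying Proposition~\ref{pro:abel} and Theorem~\ref{thm:char} to $\log X_j$, we obtain a characterisation of the log-GW limit.

\begin{corollary}\label{cor:geo}
Let $F(0)=0$. Then $\log q\in ERV$ if and only if $\log P(Z>x)/\log P(X_1>x)$ has a limit in $(1,2)$ as $x\uparrow x^*$, both for $Z=X_1^{2/3}X_2^{1/3}$ and for $Z=X_1^{3/4}X_2^{1/4}$. The limits are then the corresponding values of $N_\theta$, with $\theta$ the log-GW index.
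\end{corollary}

\section{Inheritance of the tail limit from an average}\label{sec:inv}

By Proposition~\ref{pro:abel}, averaging never destroys a log-GW limit. Whether it can create one is decided by the set $\cE(\psi)$ of \emph{exceptional indices}. It consists of all $\beta<1$ for which
\begin{equation}\label{zero}
\sum_{j=1}^m\psi_j^{\frac1{1-\beta}+\mathrm i\omega}=0\qquad\text{for some }\omega\in\mathbb R,
\end{equation}
together with $\beta=1$ if $\psi_1=\psi_2$. Since $s\mapsto\sum_j\psi_j^s$ is a nonzero entire function, $\cE(\psi)$ is at most countable.

\begin{theorem}\label{thm:inv}
(a) If $\log q_\psi\in ERV_{\{\theta\}}$ and $B(q_\psi)\cap\cE(\psi)=\emptyset$, then $\log q\in ERV_{\{\theta\}}$ and $B(q)=B(q_\psi)$. Furthermore, with $b$ the local index of $q_\psi$,
\begin{equation}\label{back}
\lim_{x\uparrow x^*}\bigl(\rho_\psi(x)-N_{b(H_\psi(x))}\bigr)=0.
\end{equation}
(b) If $\log q\in ERV_{\{\theta\}}$ and $B(q)\cap\cE(\psi)\ne\emptyset$, then there is a distribution function $\tilde F$ with endpoint $x^*$ which has no log-GW limit, but for which $\log\tilde q_\psi\in ERV_{\{\theta\}}$, $B(\tilde q_\psi)=B(q)$ and
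\begin{equation}\label{same}
\lim_{x\uparrow x^*}\frac{\log(1-\tilde F_\psi(x))}{\log(1-F_\psi(x))}=1.
\end{equation}
\end{theorem}
\noindent\emph{Proof.} Deferred to Subsection~\ref{sub:inv}.
\medskip

By (\ref{gwB}), the implication $q_\psi\in ERV_{\{\beta\}}\Rightarrow q\in ERV$ therefore holds for all $F$ if and only if $\beta\notin\cE(\psi)$. Taking logarithms, a log-GW limit with index $\theta$ always passes from the geometric mean $\prod_jX_j^{\psi_j}$ to positive $X_j$ if and only if $\theta\notin\cE(\psi)$.

Condition (\ref{zero}) has the form found by Jacobsen et al.\ (2009), and the idea of turning a zero into a log-periodic counterexample is taken from there. However, it governs different tails. For Pareto-type tails, $B(q_\psi)=\{\infty\}$, so the log-GW limit is inherited for all weights, including those for which the GP limit need not be. The obstruction reappears for tails lighter than exponential. If $H_\psi$ is regularly varying with index $1/\beta>1$, it is located at the conjugate exponent of $1/\beta$. The exception at $\beta=1$ has another cause: two observations of equal weight can share a large value at no extra cost, and so fill in gaps in the tail of $F$.

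\section{A high quantile estimator for averaged data}\label{sec:est}

Suppose that we observe independent copies $Y_1,\dots,Y_n$ of (\ref{avg}) with known weights, and need quantiles of $F$. We start from the estimator of de Valk (2016a) for $q_\psi$. Fix $\iota>1$ and a nondecreasing sequence of positive integers $k_2(n)$ satisfying $\limsup_{n}\log k_2(n)/\log n<1$ and $k_2(n)/\log\log n\to\infty$. Put $k_j(n):=\lfloor n(k_2(n)/n)^{\iota^{j-2}}\rfloor$ for $j=0,1$, and $y_n:=\log(n/k_0(n))$; then $y_n/\log n$ is eventually bounded away from $0$ and $\infty$. With $\ell_j$ the logarithm of the $k_j(n)$-th largest observation, let
\[
\hat\theta_n:=\frac1{\log\iota}\log\frac{\ell_2-\ell_1}{\ell_1-\ell_0},\qquad
\hat g_n:=\frac{\ell_1-\ell_0}{h_{\hat\theta_n}(\iota)},\qquad
\hat q_n(z):=\exp\bigl(\ell_0+\hat g_nh_{\hat\theta_n}(z/y_n)\bigr).
\]
If $\log q_\psi\in ERV_{\{\theta\}}(g)$, then by Theorems 1 and 4 of that article, almost surely
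\begin{equation}\label{dv}
\hat\theta_n\to\theta,\qquad\frac{\hat g_n}{g(y_n)}\to1,\qquad\frac{H_\psi(\hat q_n(\tau\log n))}{\tau\log n}\to1,
\end{equation}
the last locally uniformly in $\tau>0$. To undo the averaging, it suffices to rescale the argument:
\begin{equation}\label{est}
\check q_n(z):=\hat q_n\bigl(N_{\hat b_n}z\bigr),\qquad\hat b_n:=\min(\hat\theta_n,0)+\hat g_n.
\end{equation}

\begin{theorem}\label{thm:est}
If $\log q_\psi\in ERV$ and $B(q_\psi)\cap\cE(\psi)=\emptyset$, then for every $T>1$,
\[
\sup_{\tau\in[T^{-1},T]}\left|\frac{\log\bigl(1-F(\check q_n(\tau\log n))\bigr)}{\log n^{-\tau}}-1\right|\to0\qquad a.s.
\]
\end{theorem}
\noindent\emph{Proof.} Deferred to Subsection~\ref{sub:est}.
\medskip

The assumptions concern only the weights and the tail of the variable actually observed.

\section{Examples}

If $\psi_j$ is proportional to $c^j$ with $0<c<1$, then $\sum_j\psi_j^s$ vanishes only on the imaginary axis, so $\cE(\psi)$ is empty. For these weights, which include all pairs of unequal weights, $F_\psi$ has a log-GW limit if and only if $F$ has one.

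If $\psi$ is proportional to $(a,1,\dots,1)$ with $a>1$ and $m\ge3$, then the zeros solve $a^s=-(m-1)$, so
\[
\cE(\psi)=\{1-\log a/\log(m-1)\}.
\]
Thus every $\beta<1$ is exceptional for some set of three weights. The exceptional index is $0$ for the smoothing weights $\frac14,\frac12,\frac14$, and $-1$ for Simpson's weights $\frac16,\frac46,\frac16$. For $\psi=(2,1,1,1,1)/6$, it is the index $\frac12$ of the normal distribution. For these weights, $\log P(Y>x)\sim-9x^2/4$ holds for standard normal observations, but also for certain observations without any log-GW limit.

For the arithmetic mean, $\cE(\psi)=\{1\}$, so the only GW limit which it can create is the exponential one. This can occur at any prescribed length of the averaging window. Fix an integer $M\ge2$, put $R:=2M$, and let $X_j$ be a standard exponential random variable rounded down to the set
\[
G:=\{0\}\cup\bigcup_{k\in\mathbb Z}[R^k,2R^k].
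\]
Then the mean of $m$ observations has a log-GW limit if and only if $m\ge M$. Indeed, the intervals $[iR^k,2iR^k]$, $1\le i\le M$, cover $[R^k,R^{k+1}]$. For $m\ge M$, every positive number is therefore a sum of $m$ points of $G$, and Lemma~\ref{lem:S}(a) gives $q_\psi(y)\sim y/m$. For $m<M$, the mean avoids the intervals $(2R^k,R^{k+1}/m)$, so $\log q_\psi$ has jumps of at least $\log(M/m)$ at arbitrarily large arguments. A log-GW limit would make the jumps $o(g)$, with $g$ bounded because $\log q_\psi(y)=\log y+O(1)$, which is a contradiction. For $m=M$, $\rho_\psi$ tends to $m$ along $x=R^k$ and to $1$ along $x=2R^k$, so both extremes allowed for an arbitrary $F$ occur.

\section{Discussion}

Theorem~\ref{thm:char} and Corollary~\ref{cor:geo} give the GW and log-GW limits a justification which does not refer to the GP limit. Apart from the boundary cases $N=1$ and $N=m$, these are precisely the tails on which every arithmetic or geometric averaging, respectively, acts asymptotically by raising the probability of exceedance to a fixed power. The power determines the tail index. This suggests a diagnostic and an index estimator based on weighted averages of pairs of observations, which have not been examined here.

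Theorem~\ref{thm:inv} shows that a log-GW limit of averaged data is usually a property of the underlying variable. It always is if all limit points of the local index exceed $1$, as for lognormal and Pareto-type tails. The exceptional cases are few, but they include the common combination of equal weights and an exponential tail.

The results have logarithmic accuracy only, like the tail limits themselves, and no rates of convergence are claimed. They are restricted to finitely many positive weights and to independent observations. Infinite filters, weights of both signs and dependence within the averaging window are not covered.

\section{Proofs and lemmas}\label{sec:proofs}

\subsection{Notation}

We will often use $h_\theta(c\lambda)=h_\theta(c)+c^\theta h_\theta(\lambda)$. The identity on $(0,\infty)$ is denoted by $\Id$, and a positive multiple of it is called linear. A nondecreasing real function $u$ on $(0,\infty)$ is extended by $u(0):=u(0+)\ge-\infty$. The right-continuous ones form the class $\cU$. An \emph{allocation} of $\lambda$ is a vector $(\lambda_1,\dots,\lambda_m)$ of nonnegative numbers with sum at most $\lambda$. Define
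\[
Su(\lambda):=\sup\Bigl\{\sum_j\psi_ju(\lambda_j):(\lambda_j)\text{ an allocation of }\lambda\Bigr\}.
\]
For real $A$ and positive $A'$ and $c$,
\begin{equation}\label{Sprop}
u(\lambda/m)\le Su(\lambda)\le u(\lambda),\qquad S\bigl(A+A'u(c\,\cdot)\bigr)=A+A'(Su)(c\,\cdot).
\end{equation}
Every $u\in\cU$ is upper semicontinuous on $[0,\infty)$, so by compactness, the supremum is attained and $Su\in\cU$. For positive $\varphi\in\cU$, put $T_\beta\varphi:=h_\beta^{-1}\circ S(h_\beta\circ\varphi)$ for real $\beta$, and $T_\infty\varphi:=\varphi$. By (\ref{Sprop}), this is well defined, and
\begin{equation}\label{Tprop}
\varphi(\lambda/m)\le T_\beta\varphi(\lambda)\le\varphi(\lambda),\qquad T_\beta\bigl(A'\varphi(c\,\cdot)\bigr)=A'(T_\beta\varphi)(c\,\cdot).
\end{equation}
As in Tauberian theorems of exponential type (Kasahara (1978)), light tails are handled by a Legendre transform:
\[
Lu(t):=\sup_{\lambda\ge0}\bigl(u(\lambda)-\lambda/t\bigr),\qquad t>0.
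\]
For $\beta<1$, we write $\alpha:=1/(1-\beta)$ and $r:=\alpha-1=\alpha\beta$. Then $h_\beta(t^\alpha)=\alpha h_r(t)$, and by (\ref{N}),
\begin{equation}\label{Nid}
\sum_j\psi_jh_r(N_\beta\psi_j)=0,\qquad\sum_j(N_\beta\psi_j)^\alpha=N_\beta.
\end{equation}

Finally, let a \emph{reference function} $f$ be given, equal to $q$ or $q_\psi$, with $\log f\in ERV_{\{\theta\}}(g)$ and local index $b$. A sequence $y_k\to\infty$ is a \emph{$\beta$-sequence} if $b(y_k)\to\beta$. Every sequence tending to infinity contains a $\beta$-sequence for some $\beta\in B(f)$. Along a $\beta$-sequence, by regular variation of $g$,
\begin{equation}\label{bslow}
b(y_k\lambda)\to\beta\qquad\text{locally uniformly in }\lambda>0.
\end{equation}
We say that $\tilde q$ has the \emph{profile} $\varphi$ along $(y_k)$, with $\varphi\in\cU$ positive, if at all continuity points of $\varphi$,
\[
\frac{\log\tilde q(y_k\lambda)-\log f(y_k)}{g(y_k)}\to h_\theta(\varphi(\lambda)).
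\]
The function $f$ itself has the profile $\Id$.

\subsection{Proof of Proposition \ref{pro:abel}}\label{sub:abel}

Take $f=q$. By Lemmas \ref{lem:prof}(a) and \ref{lem:T}(a), $q_\psi$ has the profile $\Id/N_\beta$ along every $\beta$-sequence. Now apply Lemma~\ref{lem:prof}(b) and (\ref{gwB}).

\subsection{Proof of Theorem \ref{thm:char}}\label{sub:char}

Proposition~\ref{pro:abel} shows that (i) implies (ii), which includes (iii). It remains to prove (b), and that (iii) implies (i).

\emph{Step 1: compactness.} Assume (\ref{stab}) with $1<N<m$. Let $N'<N<N''$ be positive. Applying (\ref{stab}) and (\ref{galois}) at $x=q(y)$ and at $x=q_\psi(N''y)$, we find for large $y$ that
\begin{equation}\label{sand}
q_\psi(N'y)\le q(y)\le q_\psi(N''y).
\end{equation}
As $N'$ and $N''$ are arbitrary, Lemma~\ref{lem:S}(a) gives the same with $Sq$ in place of $q_\psi$. Choose $c>1$ and $\delta\in(0,1)$ such that $c+(m-1)\delta<N<m/c$. Then for all $y$ exceeding some $y_0$,
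\begin{equation}\label{two}
\psi_1q(cy)+(1-\psi_1)q(\delta y)\le q(y)\le\psi_mq(y/c)+(1-\psi_m)q(my).
\end{equation}
The first inequality uses the allocation $(cy,\delta y,\dots,\delta y)$. The second holds because in an allocation of $my/c$, one entry is at most $y/c$ and all are at most $my$.

Put $a(y):=q(my)-q(\delta y)$. Apply the first inequality at $y,cy,c^2y,\dots$ and the second at $y,y/c,y/c^2,\dots$. By monotonicity of $q$ and induction, for integers $i\ge0$,
\begin{align*}
q(c^iy)-q(\delta y)&\le\psi_1^{-i}a(y)\qquad\forall y>y_0,\\
q(my)-q(c^{-i}y)&\le\psi_m^{-i}a(y)\qquad\forall y>c^iy_0.
\end{align*}
The first bound shows that $a(y)>0$ for $y>y_0$, since otherwise $F$ would have an atom at $x^*$. Together, they show that $u_y:=(q(y\,\cdot)-q(y))/a(y)$ remains bounded on compact subsets of $(0,\infty)$ as $y\to\infty$. By Helly's theorem, every sequence tending to infinity has a subsequence along which $u_y$ converges to some $u\in\cU$ at its continuity points. Since $u_y(m)-u_y(\delta)=1$, $u$ is not constant. By (\ref{sand}), Lemma~\ref{lem:S}(b) and right-continuity,
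\begin{equation}\label{fix}
u(\lambda)=Su(N\lambda)\qquad\forall\lambda>0.
\end{equation}
The same $u$ satisfies (\ref{fix}) for every other pair $(\psi,N)$ for which (\ref{stab}) holds.

It now suffices to show that every such $u$ is of the form $A+A'h_\beta$, with $\beta$ not depending on the subsequence. For then $u$ is continuous, so $u(1)=0$ and $u(m)-u(\delta)=1$. These fix $A=0$ and $A'>0$, so $u_y\to A'h_\beta$ as $y\to\infty$.

\emph{Step 2: the case $N\psi_1>1$.} Take $c'\in(1/\psi_1,N)$. For large $\lambda$, $(c'\lambda,1,\dots,1)$ is an allocation of $N\lambda$, so (\ref{fix}) gives
\[
u(c'\lambda)-u(1)\le(u(\lambda)-u(1))/\psi_1.
\]
As $c'\psi_1>1$, it follows that $u(\lambda)=o(\lambda)$ as $\lambda\to\infty$. By Lemma~\ref{lem:L}(b), $Lu$ is finite, nondecreasing, locally Lipschitz and not constant. By Lemma~\ref{lem:L}(a), every instance of (\ref{fix}) gives
\begin{equation}\label{harm}
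Lu(t)=\sum_j\psi_jLu(N\psi_jt)\qquad\forall t>0.
\end{equation}
Let $\mu_\psi:=\sum_j\psi_j\delta_{\log(N\psi_j)}$, with $\delta_x$ the unit mass at $x$. Under the assumptions of (b), apply Lemma~\ref{lem:deny} to $Lu\circ\exp$ with $\mu=\mu_\psi$. Under (iii), if $N\psi_1>1$ for at least one of the two averages, apply it with $\mu$ the mean of the two measures $\mu_\psi$. The group generated by its support contains $\log2$ and $\log3$, so it is dense.

In both cases, $Lu=C+C'h_r$ with $C'>0$ and $r$ real. Then (\ref{harm}) at $t=1$ reads $\sum_j\psi_jh_r(N\psi_j)=0$. This says that $1/N$ is the power mean of order $r$ of the numbers $\psi_j$ with weights $\psi_j$. The weights are not all equal, so this mean increases strictly with $r$. It equals $1/m$ at $r=-1$. Hence $r>-1$, and $\beta:=r/(1+r)<1$ is the unique solution of $N_\beta=N$. Lemma~\ref{lem:L}(c) gives $u=A+A'h_\beta$. This proves (b), and also (i) in the present case.

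\emph{Step 3: (iii) holds with $N\psi_1\le1$ for both averages.} Consider one of them, and define $\beta\ge1$ by $\psi_1N^\beta=1$. For $K>0$, put $v(\lambda):=u(\lambda)-K\lambda^\beta$. We claim that for $\lambda>0$,
\begin{equation}\label{maxp}
v(\lambda)=\max_{[0,N\lambda]}v\quad\Longrightarrow\quad v(0)=v(\lambda)=v(N\lambda).
\end{equation}
Let $(\lambda_1,\lambda_2)$ attain $Su(N\lambda)$. Since $\beta\ge1$ and $\psi_2<\psi_1$, we have $\sum_j\psi_j\lambda_j^\beta\le\psi_1(N\lambda)^\beta=\lambda^\beta$, with equality only for $(N\lambda,0)$. By (\ref{fix}), therefore, $v(\lambda)\le\sum_j\psi_jv(\lambda_j)\le v(\lambda)$. Equality throughout proves (\ref{maxp}).

For large $K$, $v<v(\frac12)$ on $[1,N]$, so the maximum of $v$ over $[0,N]$ is attained in $[0,1)$. By (\ref{maxp}), it is attained at $0$. Thus $u(0)$ is finite, and we may subtract it to have $u(0)=0$. Put $\kappa(\lambda):=u(\lambda)/\lambda^\beta$. The allocation $(N\lambda,0)$ in (\ref{fix}) gives
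\begin{equation}\label{kap}
\kappa(N\lambda)\le\kappa(\lambda)\qquad\forall\lambda>0.
\end{equation}
Now take $K:=\max_{[1,N]}\kappa$. By (\ref{kap}), $\kappa\le K$ on $[1,\infty)$, so $K>0$ as $u$ is not constant. If $v$ were positive anywhere, it would have a positive global maximum in $(0,1)$, contradicting (\ref{maxp}) and $v(0)=0$. So $\kappa\le K$ everywhere. The nonempty set $\{\kappa=K\}$ is invariant under multiplication by $N$, by (\ref{maxp}), and by $1/N$, by (\ref{kap}).

In particular, $\limsup_{\lambda\to\infty}u(\lambda)/\lambda^\beta=K\in(0,\infty)$, so both averages lead to the same $\beta$ and $K$. The set $\{\kappa=K\}$ is then invariant under multiplication by $(3/2)^{\pm1/\beta}$ and $(4/3)^{\pm1/\beta}$. As $\log\frac32/\log\frac43$ is irrational, it is dense. By monotonicity, $u(\lambda)=K\lambda^\beta$, which completes the proof.

\subsection{Counterexamples for Remark \ref{rem:sharp}}\label{sub:rem}

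By Lemma~\ref{lem:S}(a), a continuous strictly increasing $q$ which satisfies $Sq(N\cdot)=q$ also satisfies (\ref{stab}).

Let $N=N_\beta$ with $\beta<1$, and suppose that all $\log(N\psi_j)$ lie in $d\mathbb Z$ for some $d>0$. Take for $q$ the function $u_\eps$ from the proof of Lemma~\ref{lem:T}, with $\omega=2\pi/d$ and small $\eps>0$. Then $\zeta=1$ in (\ref{master}), so $Sq(N\cdot)=q$.

If instead $\psi_1N^\beta=1$ with $\beta>1$, take $q(y):=y^\beta(1+\eps\cos(2\pi\log y/\log N))$. For small $\eps>0$, it is increasing and convex with $q(0)=0$, hence superadditive. So $Sq=\psi_1q$, and again $Sq(N\cdot)=q$.

In both cases, $q$ is an affine image of $h_\beta\circ\varphi$ with $\varphi$ nonlinear and $\varphi(R\,\cdot)=R\varphi$ for some $R>1$. Taking $y=R^k$ in (\ref{erv}) and using Lemma~\ref{lem:T}(d) shows that $q\notin ERV$.

\subsection{Proof of Theorem \ref{thm:inv}}\label{sub:inv}

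For (a), take $f=q_\psi$. By Lemma~\ref{lem:S}(a) and (\ref{Sprop}), $q_\psi(y/2)\le q(y)\le q_\psi(2my)$ for large $y$. By Helly's theorem, every $\beta$-sequence therefore has a subsequence along which $q$ has a profile $\varphi$. Lemma~\ref{lem:prof}(a) gives $T_\beta\varphi=\Id$. Since $\beta\notin\cE(\psi)$, Lemma~\ref{lem:T}(b) gives $\varphi=N_\beta\Id$, and Lemma~\ref{lem:prof}(b) yields all assertions.

For (b), take $f=q$ and $\beta\in B(q)\cap\cE(\psi)$. Let $R$, $\eps_0$ and $\varphi_\eps$ be as in Lemma~\ref{lem:T}(c). We will distort $q$ only where its local index is close to $\beta$. By (\ref{bslow}), there are disjoint intervals $J_i=[z_ie^{-i},z_ie^i]$, $i\ge1$, moving to infinity, such that $|b-\beta|\le1/i$ on $J_i$. Define
\[
\eta(y):=\eps_0\sum_{i\ge1}\max\Bigl(0,1-\frac{|\log(y/z_i)|}{i}\Bigr),\qquad
\Phi(y):=\sup_{0<z\le y}\varphi_{\eta(z)}(z).
\]
Then $\eta$ is continuous and vanishes outside the $J_i$. Also, $\eta(y\lambda)-\eta(y)\to0$ as $y\to\infty$, locally uniformly in $\lambda>0$. By periodicity, $\varphi_\eps(z)/z$ is bounded away from $0$ and $\infty$ uniformly in $\eps$ and $z$. So $\Phi$ is positive, continuous, nondecreasing and unbounded. Hence $\tilde q:=q\circ\Phi$ is nondecreasing and left-continuous. It belongs to a distribution function $\tilde F$ with endpoint $x^*$ and no atom there.

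Let $(y_k)$ be a $\beta'$-sequence for some $\beta'$. Write $y_k=c_kR^{n_k}$ with $n_k$ an integer and $c_k\in[1,R]$. Pass to a subsequence such that $c_k\to c$ and $\eta(y_k)\to\eps$. Then locally uniformly in $\xi>0$,
\[
\frac{\varphi_{\eta(y_k\xi)}(y_k\xi)}{y_k}=\frac{\varphi_{\eta(y_k\xi)}(c_k\xi)}{c_k}\to\frac{\varphi_\eps(c\xi)}{c}=:\varphi(\xi).
\]
The left-hand side is at most a constant times $\xi$, and $\varphi$ is increasing. Therefore $\Phi(y_k\lambda)/y_k\to\varphi(\lambda)$, so $\tilde q$ has the profile $\varphi$.

If $\eps=0$, then $\varphi=\Id$. If $\eps>0$, then $y_k\in\bigcup_iJ_i$ eventually, so $\beta'=\beta$. In either case, $T_{\beta'}\varphi=\Id/N_{\beta'}$ by Lemma~\ref{lem:T}(a,c) and (\ref{Tprop}). By Lemma~\ref{lem:prof}, $\log\tilde q_\psi\in ERV_{\{\theta\}}$, $B(\tilde q_\psi)=B(q)$ and $\tilde H_\psi(x)\sim N_{b(H(x))}H(x)$. With Proposition~\ref{pro:abel}, this gives (\ref{same}).

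Along a subsequence of $(z_i)$, we have $\eps=\eps_0$, so the profile $\varphi$ is nonlinear. If $\log\tilde q\in ERV_{\{\theta'\}}$ for some $\theta'$, then comparing ratios of increments of $\log\tilde q$ along this subsequence gives $h_\theta\circ\varphi=A+A'h_{\theta'}$. This contradicts Lemma~\ref{lem:T}(d).

\subsection{Proof of Theorem \ref{thm:est}}\label{sub:est}

Take $f=q_\psi$. Fix an outcome for which (\ref{dv}) holds, and any sequence $\tau_n\in[T^{-1},T]$. Put $x_n:=\check q_n(\tau_n\log n)$. It suffices to show that $H(x_n)\sim\tau_n\log n$ along every subsequence on which $b(y_n)$ has a limit $\beta$. There, (\ref{dv}) gives $\hat b_n\to\beta$ and $H_\psi(x_n)\sim N_\beta\tau_n\log n$. So eventually $x_n<x^*$, and $x_n\to x^*$. Since $H_\psi(x_n)/y_n$ is bounded away from $0$ and $\infty$, (\ref{bslow}) gives $b(H_\psi(x_n))\to\beta$. By (\ref{back}), $H(x_n)\sim H_\psi(x_n)/N_\beta\sim\tau_n\log n$.

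\subsection{Lemmas}

The first lemma is an elementary form of the contraction principle; see de Valk (2016b) for the relation between log-GW limits and large deviations.

\begin{lemma}\label{lem:S}
(a) For every $\eps\in(0,1)$ and all large $y$,
\[
Sq((1-\eps)y)\le q_\psi(y)\le Sq((1+\eps)y).
\]
(b) Let $y_k\to\infty$, $a_k>0$ and $x_k\in\mathbb R$. If $u_k:=(q(y_k\cdot)-x_k)/a_k$ converges to $u\in\cU$ at its continuity points, then $(q_\psi(y_k\cdot)-x_k)/a_k$ converges to $Su$ at its continuity points.
\end{lemma}
\begin{proof}
Represent $X_j$ as $q(E_j)$ with $E_j$ independent standard exponential. If $(\lambda_j)$ is an allocation of $(1-\eps)y$ and $x<\sum_j\psi_jq(\lambda_j)$, then
\[
P(Y>x)\ge P(E_j\ge\lambda_j\ \forall j)>e^{-y}.
\]
So $q_\psi(y)>x$ by (\ref{galois}), which gives the lower bound. Since $Y\le Sq(\sum_jE_j)$, for large $y$,
\[
P\bigl(Y>Sq((1+\eps)y)\bigr)\le P\Bigl(\sum_jE_j>(1+\eps)y\Bigr)\le e^{-y},
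\]
which gives the upper bound.

For (b), let $0<\lambda'<\lambda<\lambda''$. The entries of an allocation of $\lambda'$ can be increased to continuity points of $u$ forming an allocation of $\lambda$. Hence $\liminf_kSu_k(\lambda)\ge Su(\lambda')$. Next, choose a finite set $\Lambda$ of continuity points of $u$ such that every point of $[0,\lambda]$ can be rounded up to $\Lambda$ by at most $(\lambda''-\lambda)/m$. Rounding gives $Su_k(\lambda)\le Su(\lambda'')+\max_\Lambda|u_k-u|$. These bounds, (a) and (\ref{Sprop}) prove (b).
\end{proof}

\begin{lemma}\label{lem:prof}
Let $f$ be a reference function, with $H_f$ the corresponding $H$ or $H_\psi$. Let $\tilde q$ and $\tilde H$ belong to a distribution function with endpoint $x^*$.

(a) If $\tilde q$ has the profile $\varphi$ along a $\beta$-sequence, then $\tilde q_\psi$ has the profile $T_\beta\varphi$ along it.

(b) Let $c_\beta=N_\beta$ for all $\beta$, or $c_\beta=1/N_\beta$ for all $\beta$. Suppose that for all $\beta\in B(f)$, every $\beta$-sequence has a subsequence along which $\tilde q$ has the profile $c_\beta\Id$. Then $\log\tilde q\in ERV_{\{\theta\}}$, $B(\tilde q)=B(f)$, and $H_f(x)/\tilde H(x)-c_{b(H_f(x))}\to0$ as $x\uparrow x^*$.
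\end{lemma}
\begin{proof}
If $\beta<\infty$, then either $g(y_k)\to0$ and $\beta=\theta$, or $g(y_k)\to\beta>0$ and $\theta=0$. In both cases, for positive $x_k$ and $c$,
\[
\frac{\log x_k-\log f(y_k)}{g(y_k)}\to h_\theta(c)\iff\frac{x_k-f(y_k)}{f(y_k)g(y_k)}\to h_\beta(c).
\]
So (a) follows from Lemma~\ref{lem:S}(b). If $\beta=\infty$, then $g(y_k)\to\infty$. As $\tilde q$ is eventually positive, Lemma~\ref{lem:S}(a) implies
\[
\psi_1\tilde q((1-\eps)y)\le\tilde q_\psi(y)\le\tilde q((1+\eps)y)
\]
for every $\eps\in(0,1)$ and large $y$. Taking logarithms gives (a) in this case.

For (b), arguing by subsequences and using continuity of $c_\beta$, for every $\lambda>0$,
\[
\frac{\log\tilde q(y\lambda)-\log f(y)}{g(y)}-h_\theta(c_{b(y)}\lambda)\to0\qquad\text{as }y\to\infty.
\]
Subtracting the case $\lambda=1$ gives $\log\tilde q\in ERV_{\{\theta\}}(\tilde g)$ with $\tilde g(y)=c_{b(y)}^\theta g(y)$. If $\theta=0$, then $\tilde g=g$, and otherwise $B$ depends only on $\theta$; so $B(\tilde q)=B(f)$.

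Finally, let $x_k\uparrow x^*$ and $y_k:=H_f(x_k)$. Pass to a $\beta$-sequence along which the profile is $c_\beta\Id$. By (\ref{galois}), $f(y_k)\le x_k<f(y_k+1)$, so $\log x_k=\log f(y_k)+o(g(y_k))$. Hence eventually $\tilde q(y_k\lambda)<x_k$ if $c_\beta\lambda<1$, and $\tilde q(y_k\lambda)>x_k$ if $c_\beta\lambda>1$. By (\ref{galois}), $\tilde H(x_k)/y_k\to1/c_\beta$.
\end{proof}

\begin{lemma}\label{lem:L}
Let $u\in\cU$.

(a) $L(Su)(t)=\sum_j\psi_jLu(\psi_jt)$, and $L(A+A'u(c\,\cdot))(t)=A+A'Lu(A'ct)$ for $A',c>0$.

(b) If $u(\lambda)=o(\lambda)$ as $\lambda\to\infty$, then $Lu$ is finite, nondecreasing and locally Lipschitz. It is constant only if $u$ is.

(c) Let $\beta<1$. Then $Lh_\beta=h_r-1$. For real $C$ and $C'>0$, the equation $Lu=C+C'h_r$ has exactly one solution in $\cU$, and it is of the form $A+A'h_\beta$ with $A'>0$.
\end{lemma}
\begin{proof}
$L(Su)(t)$ is the supremum of $\sum_j(\psi_ju(\lambda_j)-\lambda_j/t)$ over all $\lambda_j\ge0$, which can be taken termwise. The second identity in (a) is a change of variable.

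In (b), $Lu$ is a finite, nonincreasing, convex function of $1/t$. If $Lu\equiv C$, then $t\to\infty$ gives $u(\infty)=C$. If also $u(\lambda_0)<C$ for some $\lambda_0>0$, then $Lu(1)\le\max(u(\lambda_0),C-\lambda_0)<C$, a contradiction.

In (c), the supremum defining $Lh_\beta(t)$ is attained at $t^\alpha$ and equals $\alpha h_r(t)-t^r=h_r(t)-1$. By (a), $u_0:=A+A'h_\beta$ solves the equation if $(A')^\alpha=C'$ and $A$ is chosen suitably. Let $u$ be any solution. Given $\lambda_0>0$, put $t:=1/u_0'(\lambda_0)$, so that $\lambda_0$ is the unique maximiser of $u_0(\lambda)-\lambda/t$. Then
\[
u(\lambda_0)-\lambda_0/t\le Lu(t)=u_0(\lambda_0)-\lambda_0/t.
\]
As $\lambda_0$ is arbitrary, $u\le u_0$. Consequently, the upper semicontinuous function $u(\lambda)-\lambda/t$ attains its supremum $Lu_0(t)$, at a point which also maximises $u_0(\lambda)-\lambda/t$. This point is $\lambda_0$, so $u(\lambda_0)=u_0(\lambda_0)$.
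\end{proof}

\begin{lemma}\label{lem:T}
Let $\beta\in(-\infty,\infty]$.

(a) $T_\beta\Id=\Id/N_\beta$.

(b) If $\beta\notin\cE(\psi)$, then $N_\beta\Id$ is the only positive $\varphi\in\cU$ with $T_\beta\varphi=\Id$.

(c) If $\beta\in\cE(\psi)$, there are $R>1$, $\eps_0>0$ and increasing homeomorphisms $\varphi_\eps$ of $(0,\infty)$, $0\le\eps\le\eps_0$, such that
\[
\varphi_\eps(R\,\cdot)=R\varphi_\eps,\qquad T_\beta\varphi_\eps=\Id/N_\beta.
\]
Moreover, $\varphi_\eps(\lambda)$ is jointly continuous, $\varphi_0=\Id$, and $\varphi_\eps$ is nonlinear for $\eps>0$.

(d) An increasing homeomorphism $\varphi$ of $(0,\infty)$ satisfying $\varphi(R\,\cdot)=R\varphi$ with $R>1$ and $h_\theta\circ\varphi=A+A'h_{\theta'}$ is linear.
\end{lemma}
\begin{proof}
The case $\beta=\infty$ is trivial.

\emph{(a)--(c) for $1\le\beta<\infty$.} Here $(T_\beta\varphi)^\beta=S(\varphi^\beta)$. For every allocation of $\lambda$,
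\begin{equation}\label{jump}
\sum_j\psi_j\lambda_j^\beta\le\psi_1\lambda^\beta,
\end{equation}
with equality for $(\lambda,0,\dots,0)$. This proves (a). If $\beta>1$ or $\psi_2<\psi_1$, equality requires that all of $\lambda$ goes to a single index of weight $\psi_1$.

For (b), put $v:=\varphi^\beta$, so $Sv(\lambda)=\lambda^\beta$, and $v(0)=0$ by (\ref{Sprop}). The allocation $(\lambda,0,\dots,0)$ gives $v(\lambda)\le\lambda^\beta/\psi_1$ for all $\lambda$. An allocation attaining $Sv(\lambda)$ must then give equality in (\ref{jump}), so $\psi_1v(\lambda)=\lambda^\beta$.

For (c), we have $\beta=1$ and $\psi_1=\psi_2$. Take $R=4$, $\eps_0=\frac16$ and
\[
\varphi_\eps(\lambda):=\lambda\bigl(1-\eps\max(0,\sin(\pi\log_2\lambda))\bigr).
\]
Its slope is at least $1-\eps(1+\pi/\log2)>0$. Since $\varphi_\eps\le\Id$, $S\varphi_\eps\le\psi_1\Id$. At least one of $\lambda$ and $\lambda/2$ is a fixed point of $\varphi_\eps$, so one of the allocations $(\lambda,0,\dots,0)$ and $(\lambda/2,\lambda/2,0,\dots,0)$ attains this bound.

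\emph{(a) and (c) for $\beta<1$.} Let $s:=\alpha+\mathrm i\omega$ with $\omega\ne0$. For small $\eps\ge0$, define
\[
D(t):=t^\alpha+\eps\re t^s,\qquad V(t):=\alpha h_r(t)+\eps\re\frac{st^{s-1}}{s-1}.
\]
If $\eps<\alpha/|s|$, then $D'>0$ and $D$ maps $(0,\infty)$ onto itself. As $V'(t)=D'(t)/t$, the function $u_\eps:=V\circ D^{-1}$ satisfies $u_\eps'(D(t))=1/t$. So it is increasing and concave, and it equals $h_\beta$ if $\eps=0$. The entries $\lambda_j:=D(N_\beta\psi_jt)$ make $\psi_ju_\eps'(\lambda_j)$ independent of $j$. By concavity, they form an optimal allocation of their sum. With $\zeta:=\sum_j\psi_j(N_\beta\psi_j)^{s-1}$, (\ref{Nid}) now gives
\begin{equation}\label{master}
Su_\eps\bigl(N_\beta(t^\alpha+\eps\re(\zeta t^s))\bigr)=\alpha h_r(t)+\eps\re\frac{\zeta st^{s-1}}{s-1}\qquad\forall t>0.
\end{equation}
For $\eps=0$, this is (a). If $\beta\in\cE(\psi)$, take $\omega$ from (\ref{zero}), where it is necessarily nonzero. Then $\zeta=0$, so $Su_\eps=h_\beta(\cdot/N_\beta)$ for all small $\eps$. Moreover, $u_\eps=h_\beta\circ\varphi_\eps$ with
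\[
\varphi_\eps(D(t)):=t^\alpha h_\beta^{-1}\Bigl(\eps\re\frac{st^{\mathrm i\omega}}{s-1}\Bigr).
\]
For small $\eps$, this defines a jointly continuous family of increasing homeomorphisms, and $\varphi_\eps(R\,\cdot)=R\varphi_\eps$ with $R:=e^{2\pi\alpha/|\omega|}$. If $\varphi_\eps$ is linear, then $u_\eps'$ is proportional to $\lambda^{\beta-1}$. Then $D(t)$ is proportional to $t^\alpha$, so $\eps=0$.

\emph{(b) for $\beta<1$.} Put $u:=h_\beta\circ\varphi$ and $\bar u:=h_\beta(N_\beta\cdot)$, so $Su=S\bar u=h_\beta$. By (\ref{Sprop}), both $u$ and $\bar u$ lie between $h_\beta$ and $h_\beta(m\,\cdot)$. By Lemma~\ref{lem:L},
\[
|Lu(t)-L\bar u(t)|\le h_r(mt)-h_r(t)=t^rh_r(m).
\]
So $d(z):=e^{-rz}(Lu-L\bar u)(e^z)$ is bounded and continuous. By Lemma~\ref{lem:L}(a),
\[
\sum_j\psi_j^\alpha d(z+\log\psi_j)=0\qquad\forall z\in\mathbb R.
\]
Thus $k*d=0$ for $k(z):=\sum_j\psi_j^\alpha\phi(z+\log\psi_j)$, with $\phi$ the standard normal density. The Fourier transform of $k$ is $e^{-\omega^2/2}\sum_j\psi_j^{\alpha+\mathrm i\omega}$, which has no real zero. By Wiener's theorem (Bingham et al.\ (1987), Section~4.8), the translates of an integrable function with this property span a dense subspace of $L^1(\mathbb R)$. Hence $d=0$, and $u=\bar u$ by Lemma~\ref{lem:L}(c).

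\emph{(d).} Multiplying arguments by $R$ multiplies the increments of $h_\theta\circ\varphi$ by $R^\theta$ and those of $h_{\theta'}$ by $R^{\theta'}$, so $\theta'=\theta$. Then $\varphi^\theta$ is affine in $\lambda^\theta$ or, if $\theta=0$, $\log\varphi$ is affine in $\log\lambda$. In either case, $\varphi(R\,\cdot)=R\varphi$ forces $\varphi$ to be linear.
\end{proof}

\begin{lemma}\label{lem:deny}
Let $\mu$ be a probability measure on $\mathbb R$ whose support is finite and generates a dense subgroup. Let $W$ be nondecreasing, locally Lipschitz and not constant, with $W(z)=\int W(z+x)\mu(dx)$ for all real $z$. Then $W(z)=C+C'h_r(e^z)$ for some real $C$ and $r$ and some $C'>0$.
\end{lemma}
\begin{proof}
We use the theorem of Deny (1960), a standard tool for characterisation by linear forms; see also Lau and Rao (1984). For such $\mu$, it states that every nonnegative locally integrable $w$ satisfying $w(z)=\int w(z+x)\mu(dx)$ a.e.\ is a.e.\ a nonnegative combination of the functions $e^{rz}$ with $r$ real and $\int e^{rx}\mu(dx)=1$.

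This applies to $W'$. By strict convexity, there is at most one such $r$ besides $0$, and none if $\mu$ has mean zero. If there is none, $W$ is affine, and the assertion holds with $r=0$. Otherwise, $W(z)=C+C''z+C'h_r(e^z)$. The equation for $W$ then gives $C''\int x\,\mu(dx)=0$, so $C''=0$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Albert, C., Dutfoy, A., Gardes, L., Girard, S. (2020). An extreme quantile estimator for the log-generalized Weibull-tail model. \emph{Econometrics and Statistics} 13, 137--174.

Asmussen, S., Hashorva, E., Laub, P.J., Taimre, T. (2017). Tail asymptotics of light-tailed Weibull-like sums. arXiv:1712.04070.

Balkema, A.A., Kl\"uppelberg, C., Resnick, S.I. (1993). Densities with Gaussian tails. \emph{Proc.\ London Math.\ Soc.} 66, 568--588.

Bingham, N.H., Goldie, C.M., Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.

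Damek, E., Mikosch, T., Rosi\'nski, J., Samorodnitsky, G. (2014). General inverse problems for regular variation. \emph{J.\ Appl.\ Probab.} 51A, 229--248.

Deny, J. (1960). Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{S\'eminaire Brelot--Choquet--Deny, Th\'eorie du Potentiel} 4, expos\'e 5.

Jacobsen, M., Mikosch, T., Rosi\'nski, J., Samorodnitsky, G. (2009). Inverse problems for regular variation of linear filters, a cancellation property for $\sigma$-finite measures and identification of stable laws. \emph{Ann.\ Appl.\ Probab.} 19, 210--242.

Kasahara, Y. (1978). Tauberian theorems of exponential type. \emph{J.\ Math.\ Kyoto Univ.} 18, 209--219.

Lau, K.-S., Rao, C.R. (1984). Solution to the integrated Cauchy functional equation on the whole line. \emph{Sankhy\=a A} 46, 311--318.

P\'olya, G. (1923). Herleitung des Gau\ss schen Fehlergesetzes aus einer Funktionalgleichung. \emph{Math.\ Z.} 18, 96--108.

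Ramachandran, B., Lau, K.-S. (1991). \emph{Functional Equations in Probability Theory}. Academic Press.

Rootz\'en, H. (1987). A ratio limit theorem for the tails of weighted sums. \emph{Ann.\ Probab.} 15, 728--747.

de Valk, C. (2016a). Approximation of high quantiles from intermediate quantiles. \emph{Extremes} 19, 661--686. arXiv:1307.6501.

de Valk, C. (2016b). Approximation and estimation of very small probabilities of multivariate extreme events. \emph{Extremes} 19, 687--717.

de Valk, C., Cai, J.-J. (2018). A high quantile estimator based on the log-generalized Weibull tail limit. \emph{Econometrics and Statistics} 6, 107--128.
\par\endgroup

\end{document}
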